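# The Cost of the Last Dimension in Global Chan-Vese Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Strandmark, Kahl and Overgaard reduced the global minimization of the Chan-Vese energy to a search over one real parameter, and observed that the flatness of the energy makes this search hard to finish. We ask what this last dimension costs. We give a branch and bound method that finds an exact minimizer, with both intensities real and unknown, for images with $n$ pixels and values in $[0,1]$. We prove the following.

(i) On a square grid discretizing the unit square, with the weight $\lambda$ drawn uniformly from a fixed interval, every image is solved by graph cuts of expected total size $O(n\log n)$, in expected time $O(n\log^4 n)$. The same size bound holds for any symmetric submodular smoothness term, provided that segmenting lowers the energy by a fixed amount.

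(ii) For general smoothness terms, averaging over $\lambda$ is necessary. An exceptional weight can have $\Omega(n^2)$ global minimizers, and methods that access the smoothness term only through monotone parametric problems need total size $\Omega(n^2)$ in the worst case.

(iii) With a fixed number of channels, a fixed energy decrease and randomly perturbed channel weights, color images need total size $n\log^{O(1)}n$ with probability $0.99$.

## 1. Introduction

The Chan-Vese model [9] is the two-phase, piecewise constant case of the Mumford-Shah functional [16]. Let $\Omega$ be a set of $n\ge2$ pixels and let $I:\Omega\to[0,1]$ be an image. We give $\Omega$ total area one, so $|S|$ is the fraction of pixels in $S$ and integrals are sums divided by $n$. The problem is

$$\underset{S\subseteq\Omega,\ \mu_0,\mu_1\in\mathbf R}{\text{minimize}}\quad \lambda J(S)+\int_S(I-\mu_1)^2+\int_{\Omega\setminus S}(I-\mu_0)^2, \tag{1}$$

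where $J(S)$ measures the boundary of $S$ and $\lambda>0$.

For fixed $\mu_0,\mu_1$ this is one graph cut. Strandmark, Kahl and Overgaard [17] showed that for a fixed difference $\delta=\mu_1-\mu_0$ it is still one convex problem, of Rudin-Osher-Fatemi (ROF) type. They search over $\delta$ by branch and bound. The optimal energy $m(\delta)$ is very flat in their experiments, so intervals are hard to discard, and they give no bound on the total effort.

Our main result is that for most weights the last dimension costs only a logarithmic factor. We measure effort by *work*: the total number of undecided pixels in all binary problems solved, divided by $n$. One graph cut on the whole image thus has work one.

Let the *gain* $\gamma(\lambda)$ be the variance of $I$ minus the minimum of (1). Suppose that $J$ is symmetric and submodular, and that $0<\eta\le1$. Theorem 3.7 gives these bounds on the work.

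| | Every $\lambda$ | Average over $\lambda\in[\Lambda,(1+\eta)\Lambda]$ |
|---|---|---|
| Exact, if the gain is at least $\Gamma>0$ | $O(n\Gamma^{-1}\log\frac1\Gamma)$ | $O(\eta^{-1}\Gamma^{-1/2}\log\frac1\Gamma\,\log\frac n\Gamma)$ |
| Additive error $\varepsilon$, any gain | $O(\varepsilon^{-1/2}\log\frac1\varepsilon)$ | $O(\eta^{-1}\varepsilon^{-1/4}\log\frac1\varepsilon)$ |

On a square grid with $\Lambda\le1$ we may take $\Gamma=\Lambda^2/4$, whatever the gain. Only the weight is random, and the output is optimal for the weight drawn.

The proof combines two facts. First, in a nearly optimal square of side $r$ in the $(\mu_0,\mu_1)$-plane, only a fraction $O(r/\delta^2)$ of the pixels remain undecided. Second, for most $\lambda$ the nearly optimal squares lie along a single hyperbola, so there are only $O(1/r)$ of them. For fixed $\Gamma$ and $\eta$, each halving of $r$ therefore has constant expected work, however flat $m$ is.

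**Related work.** Darbon [10] finds the optimum over a finite set of gray levels, using an inclusion property to shrink the graphs. Lempitsky, Blake and Rother [15] apply branch and bound to quantized pairs of levels. Convex relaxations that include the intensities are given in [1, 5], and Cai et al. [6] obtain partial minimizers by thresholding an ROF solution. To our knowledge, no earlier method finds the global minimum of (1) with a near-linear guarantee, even for random $\lambda$.

Several of our tools are borrowed. Lemma 2.1 is the comparison principle used in [7, 17], and fixing pixels by nested cuts appears in [10, 12]. Second-order bounds are standard in branch and bound [11]. For $J=0$, Lemma 3.2 is related to the gap between stable $k$-means clusters found by Telgarsky and Vattani [18]. Using a random objective to limit the number of competing solutions is an idea from smoothed analysis [3, 14]. The graph in Section 4 couples two chains as Ishikawa does [13].

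## 2. Restricted Binary Problems

We make two assumptions on the smoothness term:

1. $J(\emptyset)=0$ and $J(S)=J(\Omega\setminus S)\ge0$.
2. $J(S\cup T)+J(S\cap T)\le J(S)+J(T)$.

The cut function of any undirected graph with nonnegative weights satisfies both. For $f:\Omega\to\mathbf R$, consider

$$\underset{S\subseteq\Omega}{\text{minimize}}\quad \lambda J(S)+\int_S f. \tag{$P_f$}$$

**Lemma 2.1.** *If $f>f'$ everywhere, $S$ solves $(P_f)$ and $S'$ solves $(P_{f'})$, then $S\subseteq S'$.*

*Proof.* Compare $S$ with $S\cap S'$ in $(P_f)$, and $S'$ with $S\cup S'$ in $(P_{f'})$. Adding the two inequalities and using assumption 2 gives $\int_{S\setminus S'}(f-f')\le0$. □

A *restricted* problem is $(P_f)$ with the constraint $L\subseteq S\subseteq U$. We call $U\setminus L$ its *band*. If the band has $h$ pixels, the problem is charged work $\max(h,1)/n$.

### 2.1. Pixel Grids

Let $\Omega$ be an $N\times N$ grid on the unit square, so that $n=N^2$. We consider two discretizations of length.

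- The *four-neighbor* length is the number of adjacent pairs separated by $S$, divided by $N$.
- The *isotropic* length of [17, eq. (4)] is $N^{-1}\sum\sqrt{a^2+b^2}$. Here $a,b$ are the forward differences of the indicator of $S$, taken as zero across the border.

For a binary image,

$$\sqrt{a^2+b^2}=\tfrac1{\sqrt2}(|a|+|b|)+\big(1-\tfrac1{\sqrt2}\big)|a-b|.$$

Both lengths are therefore cut functions of planar graphs of degree at most six.

A restricted problem is then a minimum cut problem on the subgraph induced by the band, with sources and sinks attached to its pixels. Borradaile et al. [4] compute a maximum flow in an $h$-vertex planar graph with any number of sources and sinks in $O(h\log^3h)$ time. Time is counted in arithmetic operations and comparisons throughout.

**Lemma 2.2.** *Both lengths satisfy $J(S)\ge\frac12\sqrt{|S|(1-|S|)}$.*

*Proof.* By symmetry, assume that $S$ has $h\le n/2$ pixels. Suppose that $S$ contains no full row or column. It meets at least $\sqrt h$ rows or at least $\sqrt h$ columns, and each of them contains a separated pair.

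If $S$ contains a full row, it meets all columns and fills at most half of them. This gives $N/2\ge\sqrt{h/2}$ separated pairs. A full column is treated in the same way. Each separated pair contributes at least $1/(\sqrt2N)$ to $J$. □

## 3. Two-Phase Mumford-Shah Functional

Let $\bar I$ be the mean of $I$ and put $g=I-\bar I$. We use the variables

$$p=\mu_1-\bar I,\qquad q=\bar I-\mu_0,\qquad z=(p,q),\qquad \delta=p+q.$$

After subtracting the variance of $I$, the energy in (1) becomes

$$E(S,z)=\lambda J(S)+\int_Sf_z+q^2,\qquad f_z=p^2-q^2-2\delta g .$$

Since $|g|\le1$, we have

$$\|f_z-f_{z'}\|_\infty\le8\|z-z'\|_\infty\qquad\text{for } z,z'\in[0,1]^2. \tag{2}$$

For a set $S$, write $v=|S|$ and $G=\int_Sg$, and define

$$p_S=\frac Gv,\qquad q_S=\frac G{1-v},\qquad B(S)=p_Sq_S=\frac{G^2}{v(1-v)}.$$

All three are set to zero if $v\in\{0,1\}$. The number $B(S)$ is the between-class variance. It equals $v(1-v)$ times the squared difference of the two means, so $B(S)\le v(1-v)\le\frac14$.

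Completing squares gives

$$E(S,z)=E(S)+v(p-p_S)^2+(1-v)(q-q_S)^2,\qquad E(S):=\lambda J(S)-B(S). \tag{3}$$

The minimum is $E^*=\min_SE(S)=-\gamma\le0$. Taking complements changes the sign of $G$. Hence there is an optimal set $S^*$ with $z^*=(p_{S^*},q_{S^*})\in[0,1]^2$.

### 3.1. Global Optimization

The algorithm takes a tolerance $0\le\varepsilon<\frac14$ and a number $\beta\ge0$ such that

$$E(S)<0\quad\Longrightarrow\quad B(S)\ge\beta. \tag{4}$$

The choice $\beta=0$ is always valid. We store the best set found so far and its energy $\hat E$, starting with $\emptyset$ and $\hat E=0$.

At level $r=1,\frac12,\frac14,\dots$ there is a list of active squares of side $r$. At the first level the only one is $[0,1]^2$. Each level has three steps.

1. For each active square $Q$, with center $z=(p,q)$, solve $(P_f)$ for $f=f_z+5r$, $f=f_z$ and $f=f_z-5r$. Call the solutions $L_Q$, $S_Q$ and $U_Q$. If $Q$ has a parent $P$, restrict all three problems to $L_P\subseteq S\subseteq U_P$. Update $\hat E$ with $E(S_Q)$.
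2. Then *keep* the squares that pass all three of these tests:
   - (a) $E(S_Q,z)\le\hat E+r^2/4$;
   - (b) $(p+r/2)(q+r/2)\ge\beta$;
   - (c) $L_Q\ne U_Q$.
3. Stop if no square is kept or if $r^2/4\le\varepsilon$. Otherwise, the four quarters of each kept square become active.

In the language of [17], the sets in step 1 are three thresholds of the ROF solution for the difference $\delta$.

**Proposition 3.1.** *The sets in step 1 solve the unrestricted problems. If the algorithm stops, then $\hat E\le E^*+\varepsilon$. Every kept square, with center $z$ and side $r$, satisfies*

$$E(S_Q,z)\le E^*+r^2/2. \tag{5}$$

*Proof.* Assume that the first claim holds for $Q$. By Lemma 2.1, every solution of $(P_f)$ with $\|f-f_z\|_\infty<5r$ lies between $L_Q$ and $U_Q$. By (2), the three data terms of a child are within $2r+5r/2<5r$ of $f_z$. The first claim follows by induction. The same argument applies to $f_{z'}$ for every $z'\in Q$, since it is within $4r$ of $f_z$.

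If $E^*=0$, then $\hat E=E^*$ from the start. Otherwise, follow a nested sequence of squares containing $z^*$. If such a square is active, (3) gives

$$\hat E\le E(S_Q,z)\le E(S^*,z)\le E^*+r^2/4,$$

so it passes (a). It passes (b) by (4). If it fails (c), then $S^*=S_Q$, because $S^*$ solves $(P_{f_{z^*}})$. In that case $\hat E=E^*$ from then on.

Thus $\hat E\le E^*+r^2/4$ after step 1 of every level, and $\hat E=E^*$ if no square is kept. Together with (a), this proves the remaining claims. □

Let $w_Q=|U_Q\setminus L_Q|$, and let $W_r$ be the sum of $w_Q$ over the squares kept at level $r$. The total work is at most

$$3+12\sum_rW_r. \tag{6}$$

### 3.2. Geometry of the Kept Squares

In this subsection, $Q$ is a kept square with center $z=(p,q)$ and side $r$. Note that $r\le\delta<2$. We write $b_Q=\sqrt{B(S_Q)}$.

**Lemma 3.2.** *The band satisfies $w_Q\le22r/\delta^2$.*

*Proof.* For any set $T$ we have $|T|p_T=(1-|T|)q_T$, and hence

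$$\delta|T|-q=|T|(p-p_T)-(1-|T|)(q-q_T).$$

Jensen's inequality and (3) give

$$(\delta|T|-q)^2\le E(T,z)-E^*. \tag{7}$$

The sets $L_Q$ and $U_Q$ minimize $E(T,z)+5r|T|$ and $E(T,z)-5r|T|$, respectively. Compare each with $S_Q$, which lies between them. By (5), both satisfy

$$E(T,z)\le E^*+r^2/2+5rw_Q.$$

Apply (7) to both sets and use the triangle inequality. This yields

$$\delta^2w_Q^2\le2r^2+20rw_Q.$$

If $w_Q\ge r$, the claim follows. If $w_Q<r$, it follows from $\delta<2$. □

**Lemma 3.3.** *We have $b_Q\le\frac54\delta$ and $|pq-b_Q^2|\le2\delta r$.*

*Proof.* Let $S=S_Q$, $c=\sqrt v$ and $s=\sqrt{1-v}$. Put $t=G/(cs)$, or $t=0$ if $cs=0$, so that $|t|=b_Q$. With $\xi=c(p-p_S)$ and $\chi=s(q-q_S)$ we have

$$cp=st+\xi,\qquad sq=ct+\chi .$$

By (3) and (5), $\xi^2+\chi^2\le r^2/2$.

Multiplying the two equations by $s$ and $c$ and adding gives $cs\delta=t+s\xi+c\chi$. Hence $|t|\le\delta/2+r/\sqrt2\le\frac54\delta$. Moreover,

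$$pq=cq(st+\xi)+sp(ct+\chi)=t^2+t(s\xi+c\chi)+cq\xi+sp\chi .$$

By the Cauchy-Schwarz inequality, $|pq-t^2|\le(|t|+\delta)r/\sqrt2\le2\delta r$. □

**Lemma 3.4.** *Let $0<\Gamma\le\max(\beta,\gamma)$ and $r\le\Gamma/12$. Then $b_Q^2\ge\Gamma/2$ and $\delta^2\ge\Gamma/4$. In particular, no square is kept once $r<\Gamma/(88n)$.*

*Proof.* If $\Gamma\le\gamma$, then (5) gives $b_Q^2\ge-E(S_Q)\ge\gamma-r^2/2\ge\Gamma/2$.

If $\Gamma\le\beta$, then test (b) gives $pq\ge\Gamma-\frac34\delta r$. Lemma 3.3 now gives $b_Q^2\ge\Gamma-\frac{11}4\delta r\ge\Gamma/2$.

The bound on $\delta$ follows from $b_Q\le\frac54\delta$. Finally, test (c) and Lemma 3.2 give $1/n\le w_Q\le88r/\Gamma$. □

### 3.3. Varying the Weight

Call an integer $k\ge0$ *occupied* at level $r$ if $kr\le b_Q<(k+1)r$ for some kept square $Q$. Let $K_r$ be the number of occupied integers. By Lemma 3.3, each of them corresponds to a thin neighborhood of a hyperbola $pq=k^2r^2$.

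**Lemma 3.5.** *We have $W_r=O(K_rr^{-1/2})$. If $0<\Gamma\le\max(\beta,\gamma)$, then also $W_r=O(K_r\Gamma^{-1/2})$.*

*Proof.* Fix an occupied $k$ and a power of two $\Delta\in[r,1]$. Consider the kept squares that occupy $k$ and have $\Delta\le\delta<2\Delta$. Lemma 3.3 gives

$$|pq-k^2r^2|\le2\delta r+2b_Qr\le9\Delta r.$$

The larger of $p$ and $q$ lies in $[\Delta/2,2\Delta)$, so it takes $O(\Delta/r)$ values. For each of these, the smaller coordinate lies in an interval of length $36r$. There are therefore $O(\Delta/r)$ such squares.

Each of them has $w_Q\le\min(1,22r/\Delta^2)$, so together they contribute $O(\min(\Delta/r,1/\Delta))$. The sum over $\Delta$ is $O(r^{-1/2})$.

If $r>\Gamma/12$, this is also $O(\Gamma^{-1/2})$. If $r\le\Gamma/12$, only $\Delta>\sqrt\Gamma/4$ occurs, by Lemma 3.4, and the sum is again $O(\Gamma^{-1/2})$. □

Now let $\lambda$ be uniformly distributed on $[\Lambda,(1+\eta)\Lambda]$, where $0<\eta\le1$. If (4) holds at $\Lambda$, it holds on the whole interval.

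**Lemma 3.6.** *We have $\mathbb E K_r=O(\eta^{-1}\log(2/r))$. If $0<\Gamma\le\frac14$ and $\Gamma\le\max(\beta,\gamma(\lambda))$ on the whole interval, then also $\mathbb EK_r=O(\eta^{-1}\log(1/\Gamma))$.*

*Proof.* Call a set *good* at $\lambda$ if $E(S)\le E^*+r^2/2$ for that weight. By (3) and (5), the set $S_Q$ of a kept square is good.

For $k\ge1$, let $A_k$ consist of the weights at which one good set has $\sqrt B<kr$ and another has $\sqrt B\ge(k+1)r$. If $k$ is occupied and is neither the smallest nor the largest occupied integer, then $\lambda\in A_k$.

Suppose that $\lambda<\lambda'$ both lie in $A_k$. Choose a good set $S$ at $\lambda$ with $B(S)<k^2r^2$, and a good set $S'$ at $\lambda'$ with $B(S')\ge(k+1)^2r^2$. Then

$$\begin{aligned}\lambda J(S)-B(S)&\le\lambda J(S')-B(S')+r^2/2,\\ \lambda'J(S')-B(S')&\le\lambda'J(S)-B(S)+r^2/2.\end{aligned}$$

Multiply the first inequality by $\lambda'$ and the second by $\lambda$, and add. The smoothness terms cancel, leaving

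$$(\lambda'-\lambda)\big(B(S')-B(S)\big)\le(\lambda+\lambda')r^2/2\le2\Lambda r^2 .$$

Since $B(S')-B(S)>2kr^2$, the set $A_k$ has diameter at most $\Lambda/k$. Its probability is at most $1/(\eta k)$. Because $B\le\frac14$, we obtain

$$\mathbb EK_r\le2+\frac1\eta\sum_{1\le k\le1/(2r)}\frac1k .$$

This proves the first bound, and the second when $r>\Gamma/12$. When $r\le\Gamma/12$, Lemma 3.4 shows that an occupied $k$ other than the smallest has $k>\sqrt{\Gamma/2}/r$. The sum over these $k$ is $O(\log(1/\Gamma))$. □

### 3.4. Results

**Theorem 3.7.** *Let $J$ satisfy assumptions 1 and 2, let $I:\Omega\to[0,1]$ be any image, and let $\beta$ satisfy (4). Expectations refer to $\lambda$ uniform on $[\Lambda,(1+\eta)\Lambda]$ with $0<\eta\le1$. All implied constants are absolute.*

*(a) Let $0<\Gamma\le\frac14$ satisfy $\Gamma\le\max(\beta,\gamma(\lambda))$ for the weights considered. With $\varepsilon=0$, the algorithm returns a global minimizer of (1). Its expected work is*

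$$O\Big(\frac1{\eta\sqrt\Gamma}\,\log\frac1\Gamma\,\log\frac n\Gamma\Big),$$

*and its work for every single weight is $O(n\Gamma^{-1}\log(1/\Gamma))$.*

*(b) With $0<\varepsilon<\frac14$ and no assumption on the gain, the algorithm returns a solution within $\varepsilon$ of the minimum. Its expected work is $O(\eta^{-1}\varepsilon^{-1/4}\log(1/\varepsilon))$, and its work for every single weight is $O(\varepsilon^{-1/2}\log(1/\varepsilon))$.*

*Proof.* Correctness is Proposition 3.1. In (a), squares are kept only at levels $r\ge\Gamma/(88n)$, by Lemma 3.4. In (b), only levels $r>\sqrt\varepsilon$ are reached. The expected bounds follow by inserting Lemmas 3.5 and 3.6 into (6).

For a single weight, note that $O(\Delta^2/r^2)$ squares have $\Delta\le\delta<2\Delta$. By Lemma 3.2, they contribute $O(1/r)$ to $W_r$. The number of dyadic scales $\Delta$ is $O(\log(2/r))$. In case (a) it is also $O(\log(1/\Gamma))$, by Lemma 3.4. Summing over the levels finishes the proof. □

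The algorithm does not need to know $\Gamma$. By Markov's inequality, at most a fraction $\tau$ of the weights in the interval exceed the expected bounds by more than a factor $1/\tau$.

**Corollary 3.8.** *Let $J$ be either length from Section 2.1, and fix $\Lambda,\eta\in(0,1]$. For every image with values in $[0,1]$, an exact global minimizer of (1) is found with expected work $O(\log n)$ and in expected time $O(n\log^4n)$.*

*For the four-neighbor length and every fixed $\lambda\in(0,1]$, it is found deterministically in time $O(n^{3/2}\log^4n)$.*

*Proof.* If $E(S)<0$, Lemma 2.2 gives $B(S)>\lambda J(S)\ge\frac\lambda2\sqrt{B(S)}$. We may therefore take $\beta=\Gamma=\Lambda^2/4$ in Theorem 3.7(a).

With each kept square, store the following data:

- the subgraph induced by its band;
- for each band pixel, its total edge weight to $L_Q$ and to $\Omega\setminus U_Q$;
- the values $J(L_Q)$, $|L_Q|$ and $\int_{L_Q}g$.

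These data determine the children's problems and energies. They also yield the children's own data in time linear in the size of the band. The best set is assembled at the end from the ancestors of its square. By [4], the time is $O(n\log^3n)$ per unit of work.

For the last claim, take $\beta=\Gamma=\lambda^2/4$. The set of a kept square has $\lambda J(S_Q)\le r^2/2+\frac14<1$, so $J(S_Q)$ takes at most $N/\lambda+1$ values. Two good sets with the same length have values of $B$ within $r^2/2$ of each other, and hence values of $\sqrt B$ within $r$. Thus $K_r=O(\sqrt n)$. Lemmas 3.4 and 3.5 give work $O(\sqrt n\log n)$. □

## 4. Exceptional Weights

For fixed $\Gamma$, Theorem 3.7(a) gives work $O(\log n)$ on average but only $O(n)$ for a given weight. We now show that this gap is real for general $J$. The reason is that the optimal parameters can spread over a two-dimensional region.

**Proposition 4.1.** *Let $\lambda=1$, and let $n$ be large and divisible by 8. There are an image with values in $\{0,1\}$ and a cut function $J$ such that the gain is $1/25$ and $\Omega(n^2)$ sets are optimal. Moreover,*

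$$J(S)+J(T)\ge J(S\cup T)+J(S\cap T)+\frac1{50n^2} \tag{8}$$

*whenever neither of $S$ and $T$ contains the other.*

*Proof.* Let $n=2h$, $\zeta=1/100$ and $\ell=\lfloor\rho h\rfloor$, where $\rho>0$ is a small constant. The pixels $x_1,\dots,x_h$ have intensity 1, and the pixels $y_1,\dots,y_h$ have intensity 0. Put $i_0=3h/4$ and $j_0=h/4$. For $i_0\le i\le i_0+\ell$ and $j_0\le j\le j_0+\ell$, define

$$S_{ij}=\{x_1,\dots,x_i,y_1,\dots,y_j\}.$$

With $x=i/h$ and $y=j/h$, this set has

$$v=\frac{x+y}2,\qquad B=\frac{(x-y)^2}{4(x+y)(2-x-y)}.$$

Let $H=B-\zeta v(1-v)$, and write $H_{ij}$ for its value on $S_{ij}$. At $(x,y)=(\frac34,\frac14)$, the function $H$ has value $H_0=\frac1{16}-\frac\zeta4$ and mixed derivative $-\frac38+\frac\zeta2<0$. For small $\rho$, the numbers

$$\omega_{ij}=-\tfrac12\big(H_{ij}-H_{i-1,j}-H_{i,j-1}+H_{i-1,j-1}\big),\qquad i>i_0,\ j>j_0,$$

are therefore positive, and their sum is $O(\rho^2)$.

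The graph has three groups of edges, whose weights add where they overlap.

1. Every pair of pixels is joined with weight $\zeta/n^2$. These edges contribute $\zeta v(1-v)$ to $J$, and they ensure (8).
2. For $i>i_0$ and $j>j_0$ in the ranges above, $x_i$ and $y_j$ are joined with weight $\omega_{ij}$. Let $C_{ij}$ be the contribution of these edges to $J(S_{ij})$. Then $C$ and $H$ have the same mixed differences, so $H_{ij}-C_{ij}=H_0+a_i+b_j$ with $a_i,b_j=O(\rho)$.
3. The pixels are joined in the cycle $x_1,\dots,x_h,y_h,\dots,y_1$. For $i,j$ in the ranges above, $x_ix_{i+1}$ has weight $\zeta+a_i$ and $y_jy_{j+1}$ has weight $\zeta+b_j$. We call these edges *light*. The other cycle edges have weight 1.

Adding the three contributions gives $E(S_{ij})=2\zeta-H_0=-1/25$ for all $i,j$.

It remains to show that no set is better. A set that cuts an edge of weight 1 has energy at least $\frac34$. Every other set contains or avoids each of the two arcs formed by these edges. The two arcs cover all but a fraction $\rho$ of the pixels.

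If the set contains both arcs or neither, then $E\ge-B\ge-\rho$. Otherwise, after taking a complement if necessary, it differs from $S_{i_0j_0}$ in a fraction at most $\rho$ of the pixels. If it is not one of the $S_{ij}$, it cuts at least four light edges, and

$$E\ge4\zeta-H_0-O(\rho)>-\tfrac1{25}.$$

So for small $\rho$, all $(\ell+1)^2$ sets $S_{ij}$ are optimal. □

### 4.1. A Lower Bound for Parametric Methods

A *parametric call* specifies sets $L\subseteq U$ and data terms $f(\cdot,s)$ that are nondecreasing in $s\in\mathbf R$. For every $s$, it returns the minimum and all solutions of the restricted problem. The whole call is charged as one restricted problem.

This model covers every one-parameter family allowed by [17, Theorem 2.2]. It also covers evaluations of $J$, by taking $L=U$.

**Theorem 4.2.** *Let $\lambda=1$, and let $n$ be large and divisible by 8. Consider a possibly randomized algorithm that accesses $J$ only through parametric calls. Suppose that for every $J$ satisfying assumptions 1 and 2, and every image with gain at least $1/25$, it has error less than $1/(200n^2)$ with probability at least $\frac12$. Then its worst-case work is $\Omega(n)$.*

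*Proof.* Take the instance of Proposition 4.1, and let $\kappa=1/(200n^2)$. For $T=S_{ij}$, define $J_T$ by lowering $J$ by $\kappa$ at $T$ and at its complement. By (8), $J_T$ still satisfies assumptions 1 and 2. On this instance the algorithm succeeds only by returning $T$ or its complement.

Fix the random bits and run the algorithm on $J$. Say that a call *tests* a set if, for some $s$, the set is feasible and within $\kappa$ of the minimum. If neither $T$ nor its complement is ever tested, the run on $J_T$ is identical.

The sets tested by one call form a chain. To see this, let $F_s$ be the objective at $s$. Suppose that incomparable sets $S$ and $S'$ are tested at $s\le s'$. By (8) and the monotonicity of $f$,

$$F_s(S\cup S')+F_{s'}(S\cap S')\le F_s(S)+F_{s'}(S')-4\kappa\le\min F_s+\min F_{s'}-2\kappa.$$

This is impossible, since the union and the intersection are feasible.

A call with $h$ undecided pixels therefore tests at most $h+1$ sets, and a run with work $W$ tests at most $2nW$ sets. The algorithm can thus succeed for at most $2nW+1$ of the $\Omega(n^2)$ choices of $T$. Averaging over the random bits gives $W=\Omega(n)$. □

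In this model, the worst-case bound of Theorem 3.7(a) is optimal for gain $1/25$. Taking $n$ of order $\varepsilon^{-1/2}$ shows that the worst-case bound in (b) is optimal up to its logarithm. The construction uses a dense graph and a perturbation that need not be a cut function, so it gives no lower bound for pixel grids.

## 5. Color Images and Other Distributions

Let $I=(I_1,\dots,I_d)$ take values in $[0,1]^d$. For each channel $c$, let $\varphi_c\in C^2(\mathbf R)$ satisfy $2\le\varphi_c''\le2M$. Its Bregman divergence [2] is

$$D_c(a,b)=\varphi_c(a)-\varphi_c(b)-\varphi_c'(b)(a-b),$$

which lies between $(a-b)^2$ and $M(a-b)^2$. We minimize, over $S$ and $\mu=(\mu_0,\mu_1)\in[0,1]^{2d}$,

$$\lambda J(S)+\sum_{c=1}^d\alpha_c\Big(\int_SD_c(I_c,\mu_{1c})+\int_{\Omega\setminus S}D_c(I_c,\mu_{0c})\Big). \tag{9}$$

The choice $\varphi_c(t)=t^2$ gives the vector-valued model of [8]. Applying $-\log t$ to the squared intensity gives the Gaussian and Rayleigh models discussed in [17, Section 5], and $t\log t$ gives the Poisson model. These last three fit our assumptions, after rescaling, when the data lie in a fixed compact subinterval of $(0,\infty)$.

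The gain is again the amount by which the optimum improves on the best constant approximation.

**Theorem 5.1.** *Let $J$ satisfy assumptions 1 and 2, and suppose that (9) has gain at least $\gamma>0$ when all $\alpha_c=1$. Let $0<\eta,\tau\le1$, and draw the $\alpha_c$ independently and uniformly from $[1,1+\eta]$. An exact global minimizer of (9) can be found with work that, with probability at least $1-\tau$, is*

$$O\Big(\Big(\frac{\log^2n}{\eta\tau}\Big)^d\Big).$$

*The implied constant depends only on $d$, $M$ and $\gamma$.*

*Proof.* All constants in this proof may depend on $d$, $M$ and $\gamma$.

*The algorithm.* Let $E(S,\mu)$ be (9) minus the energy of the best constant approximation. Let $\bar\mu_1$ and $\bar\mu_0$ be the mean vectors on $S$ and its complement, with $\bar I$ used for an empty region. Direct expansion gives the analogue of (3):

$$E(S,\mu)=\lambda J(S)-\sum_c\alpha_cB_c(S)+\sum_c\alpha_c\big(vD_c(\bar\mu_{1c},\mu_{1c})+(1-v)D_c(\bar\mu_{0c},\mu_{0c})\big), \tag{10}$$

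where

$$B_c=vD_c(\bar\mu_{1c},\bar I_c)+(1-v)D_c(\bar\mu_{0c},\bar I_c)\le Mv(1-v)(\bar\mu_{1c}-\bar\mu_{0c})^2 .$$

The data term of the binary problem is $8dM$-Lipschitz in $\mu$ for the maximum norm. Run the algorithm on dyadic cubes in $[0,1]^{2d}$, with $\varepsilon=0$ and without test (b). Replace the shift $5r$ by $8dMr$, and the tolerance $r^2/4$ by $dMr^2/2$.

The proof of Proposition 3.1 applies with these constants. It shows that the output is optimal and that every kept cube, with center $\mu$, has $E(S_Q,\mu)\le E^*+dMr^2$. The levels with $r$ above a small constant have total work $O(1)$, so we consider only the others.

*The bands.* The set $S_Q$ of a kept cube has $\sum_c\alpha_cB_c\ge\gamma/2$. Hence both $v(1-v)$ and $\|\bar\mu_1-\bar\mu_0\|$ are bounded below by positive constants. By (10), $\|\mu-\bar\mu\|=O(r)$, so $\|\mu_1-\mu_0\|$ is bounded below as well.

For every set $T$, Jensen's inequality and (10) give

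$$\big\||T|\mu_1+(1-|T|)\mu_0-\bar I\big\|^2\le E(T,\mu)-E^*.$$

Applying this to $L_Q$ and $U_Q$, as in Lemma 3.2, gives $w_Q^2=O(r^2+rw_Q)$. Thus $w_Q=O(r)$, and there are $O(\log n)$ levels.

*The number of cubes.* Put $G_c=\int_S(I_c-\bar I_c)$. Then $\bar\mu_{1c}=\bar I_c+G_c/v$ and $\bar\mu_{0c}=\bar I_c-G_c/(1-v)$. As a function of $(v,G_c)$, the quantity $B_c$ is comparable to $G_c^2$ in the range of $v$ found above. Its derivatives are

$$\frac{\partial B_c}{\partial G_c}=\varphi_c'(\bar\mu_{1c})-\varphi_c'(\bar\mu_{0c}),\qquad \frac{\partial B_c}{\partial v}=D_c(\bar I_c,\bar\mu_{0c})-D_c(\bar I_c,\bar\mu_{1c}).$$

The first is comparable to $G_c$, and the second is $O(G_c^2)$. So on either side of $G_c=0$, the function $\sqrt{B_c}$ is Lipschitz in $v$ and increases with $|G_c|$ at a rate bounded below.

It follows that the signs of the $G_c$, together with $v$ and all $\sqrt{B_c}$ to accuracy $r$, determine $\mu$ to accuracy $O(r)$. Define $K_{r,c}$ as in Section 3.3, using $\sqrt{B_c}$. Then $O(r^{-1}\prod_cK_{r,c})$ cubes are kept, and $W_r=O(\prod_cK_{r,c})$.

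*Averaging.* Fix all weights except $\alpha_c$. Let $S$ and $S'$ be within $dMr^2$ of optimal at $\alpha_c=\alpha$ and at $\alpha_c=\alpha'>\alpha$, respectively. Adding the two optimality inequalities gives

$$(\alpha'-\alpha)\big(B_c(S)-B_c(S')\big)\le2dMr^2.$$

Define $A_k$ as in Lemma 3.6, with this tolerance and with $\alpha_c$ in place of $\lambda$. The inequality shows that $A_k$ has diameter at most $dM/k$. Since $B_c\le M$, we get $\mathbb EK_{r,c}=O(\eta^{-1}\log(2/r))$, and so $\mathbb E\sum_rK_{r,c}=O(\eta^{-1}\log^2n)$.

By Markov's inequality and a union bound, all $d$ of these sums are $O(\log^2n/(\eta\tau))$ with probability at least $1-\tau$. The theorem follows from

$$\sum_r\prod_cK_{r,c}\le\prod_c\sum_rK_{r,c}.\qquad\square$$

## 6. Conclusion

A flat valley in the Chan-Vese energy is inexpensive to search, because few pixels are undecided near each of its points. A flat two-dimensional region can be expensive, but it cannot persist as the weight varies. This has two consequences.

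1. On a square grid, or for general $J$ with fixed gain, the exact optimum has expected work $O(\log n)$ when $\lambda$ is drawn from a fixed interval.
2. For general $J$ and a prescribed weight, parametric methods can require work $\Omega(n)$, even with fixed gain.

We do not know whether pixel grids can be solved in near-linear time for every weight, or whether the factors $\Gamma^{-1/2}$ and $\varepsilon^{-1/4}$ can be improved. We have not tuned the constants or tested the method experimentally.

## References

[1] E. Bae, J. Yuan, and X.-C. Tai. Simultaneous convex optimization of regions and region parameters in image segmentation models. UCLA CAM Report 11-83, 2011.

[2] A. Banerjee, S. Merugu, I. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6, 2005.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

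[4] G. Borradaile, P. Klein, S. Mozes, Y. Nussbaum, and C. Wulff-Nilsen. Multiple-source multiple-sink maximum flow in directed planar graphs in near-linear time. *SIAM Journal on Computing*, 46(4), 2017. arXiv:1105.2228.

[5] E. Brown, T. Chan, and X. Bresson. Completely convex formulation of the Chan-Vese image segmentation model. *Int. Journal of Computer Vision*, 98, 2012.

[6] X. Cai, R. Chan, C.-B. Schönlieb, G. Steidl, and T. Zeng. Linkage between piecewise constant Mumford-Shah model and ROF model and its virtue in image segmentation. arXiv:1807.10194, 2018.

[7] A. Chambolle. Total variation minimization and a class of binary MRF models. In *EMMCVPR*, 2005.

[8] T. Chan, B. Sandberg, and L. Vese. Active contours without edges for vector-valued images. *Journal of Visual Communication and Image Representation*, 11(2), 2000.

[9] T. Chan and L. Vese. Active contours without edges. *IEEE Transactions on Image Processing*, 10(2), 2001.

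[10] J. Darbon. A note on the discrete binary Mumford-Shah model. In *MIRAGE*, 2007.

[11] K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5, 1994.

[12] D. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *Journal of the ACM*, 48(4), 2001.

[13] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10), 2003.

[14] J. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In *FOCS*, 2007.

[15] V. Lempitsky, A. Blake, and C. Rother. Image segmentation by branch-and-mincut. In *ECCV*, 2008.

[16] D. Mumford and J. Shah. Optimal approximations by piecewise smooth functions and associated variational problems. *Comm. on Pure and Applied Mathematics*, 42, 1989.

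[17] P. Strandmark, F. Kahl, and N. C. Overgaard. Optimizing parametric total variation models. In *ICCV*, 2009.

[18] M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. In *AISTATS*, 2010.
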